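# Limits of Matching Preconditioned Ridge Regression with Unlabeled Data for Least Squares Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Zou and Wu (2024) compare preconditioned SGD with ridge regression whose penalty matrix shares its eigenbasis with the data covariance $H$. They conclude that SGD remains comparable even when $H$ is estimated from unlabeled data. Their estimated preconditioner, however, still contains the exact penalty matrix. We determine how much of the comparison survives when this matrix is not supplied.

For Gaussian least squares with $N$ labeled and $M$ unlabeled samples, and for every order-preserving spectral penalty, we find the best possible risk ratio to ridge regression up to absolute constants. For the penalty $H^{-p}$ there are three regimes. If $p\le 1/2$, a constant ratio needs no unlabeled data. If $1/2<p\le1$, it needs $\Theta(N^{3p/(1+p)})$ samples in total. If $p>1$, the ratio is of order $N$ however large $M$ is. The lower bound holds for all estimators. One preconditioned SGD procedure attains it for all penalties simultaneously.

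## 1 Introduction

The implicit regularization of stochastic gradient descent (SGD) is often measured against ridge regression, one problem instance at a time. Plain SGD wins this comparison on some least squares problems and loses it on others (Zou et al., 2021). Su, Zou and Wu (2024) use preconditioning to address the losses. They also strengthen the opponent: ridge regression may use a penalty $\|w\|_{\mathbf M}^2$, where $\mathbf M$ commutes with the covariance $H$ and preserves the order of its eigenvalues.

Their Section 4.4 treats the case of unknown $H$. It replaces $H$ by a sample covariance $\Sigma$ and gives SGD the preconditioner
$$\mathbf M^{-1/2}\big(\beta\,\Sigma^{1/2}\mathbf M^{-1}\Sigma^{1/2}+I\big)^{-1}\mathbf M^{-1/2}.$$
This formula uses $\mathbf M$ exactly. Within their family, that can be a great deal of information: for $\mathbf M=H^{-1}$ it is the entire covariance. The natural improvement of their result would use the samples alone, which leads to our question.

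> *How closely can SGD, or any other method, match preconditioned ridge regression when everything about the covariance must be learned from data?*

Estimating $H$ in operator norm does not settle this, because the dimension and the effective rank may be far larger than both sample sizes.

**Our contributions.** We answer the question for the whole family of penalties, with no logarithmic gaps.

- We prove a lower bound on the risk ratio of every learner, as an explicit function of the penalty and the two sample sizes (Theorem 4.1).
- We bound the risk of SGD with a low-rank estimated preconditioner, with no condition on the trace of $H$ (Theorem 4.2). Choosing the rank by validation attains the lower bound, without knowledge of the penalty or the spectrum (Theorem 4.3).
- For $\mathbf M=H^{-p}$ we obtain the following optimal ratios (Corollary 4.4).

| Penalty $H^{-p}$ | Optimal risk ratio | Unlabeled data for a constant ratio |
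|---|---|---|
| $-1\le p\le 1/2$ | $\Theta(1)$ | none |
| $1/2<p\le 1$ | $\Theta\big(1+\frac{N^{3p/(1+p)}}{M+N}\big)$ | $M+N\gtrsim N^{3p/(1+p)}$ |
| $p>1$ | $\Theta(N)$ | no finite amount suffices |

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,C$ denote absolute constants that may change between uses. We write $\|w\|_A^2=w^\top Aw$. The eigenpairs of $H$ are $(\lambda_i,v_i)$, with $\lambda_1\ge\dots\ge\lambda_d$ and $\lambda_{d+1}:=0$. Throughout, $N$ exceeds an absolute constant and $M\ge0$ is arbitrary.

## 2 Related Work

**Instance-wise risk comparisons.** Dhillon et al. (2013) showed that principal component regression (PCR) is within a constant of ridge regression in fixed design. In random design, Wu et al. (2025) showed that gradient descent dominates standard ridge regression. Kim et al. (2026) showed that PCR dominates every monotone filter of the *sample* covariance. Our opponent uses the *population* covariance. Corollary 4.4 shows that, without unlabeled data, it can be matched exactly when $p\le1/2$.

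**Preconditioning in SGD and ridge.** Covariance-dependent penalties and preconditioners are studied in proportional asymptotics by Wu and Xu (2020) and Amari et al. (2021). Wan and Fang (2026) obtain near-optimal power-law rates with an estimated preconditioner, and a rank lower bound for a class of momentum methods. Our lower bound has no restriction on the algorithm.

**Learning a spectral penalty from unlabeled data.** Zhai et al. (2024) study kernel ridge regression with a spectrally transformed kernel. For polynomial transformations, they bound the effect of estimating the kernel by a term of order $(M+N)^{-1/2}$ divided by the squared regularization parameter. They also analyze kernel PCA followed by regression, which is the idea behind our preconditioner. These results do not determine the instance-wise ratio.

**Sample eigenspaces.** Eigengap-weighted perturbation bounds and their use in PCR appear in Jirak and Wahl (2020) and Hucker and Wahl (2023). The PCR bias bound of Kim et al. (2026) contains the squared trace of the spectral tail. We need a bound with no trace term, and obtain one by learning the subspace on a separate sample. The proof combines the resolvent description of spiked eigenvectors (Paul, 2007), the barrier potential of Batson et al. (2012) and Srivastava and Vershynin (2013), and a Stein–Haff type integration by parts. Fano arguments for spiked covariances are standard; see Cai et al. (2013).

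## 3 Problem Setup and Preliminaries

An *instance* consists of a finite dimension $d$, a matrix $H\succ0$ and a vector $w^*$. The data satisfy
$$x\sim\mathcal N(0,H),\qquad y=\langle x,w^*\rangle+\epsilon,\qquad \tfrac12\le\|w^*\|_H^2\le2,$$
where $\epsilon\sim\mathcal N(0,1)$ is independent of $x$. The last condition is the constant signal-to-noise assumption of Su et al. We define the excess risk and the signal coordinates by
$$\mathcal E(w)=\|w-w^*\|_H^2,\qquad \theta_i=\sqrt{\lambda_i}\,\langle v_i,w^*\rangle .$$

**Preconditioned SGD.** Given $G\succeq0$, a step size $\eta$ and an even number $n$ of samples, start from $w_0=0$ and set
$$w_{t+1}=w_t-\eta(\langle w_t,x_t\rangle-y_t)Gx_t,\qquad w_{\rm sgd}(n,G;\eta)=\frac2n\sum_{t=n/2}^{n-1}w_t .$$

**Preconditioned ridge regression.** A *penalty rule* is any nondecreasing function $\phi:(0,\infty)\to(0,\infty)$. It defines
$$\mathbf M_\phi=H\,\phi(H)^{-1},\qquad\text{so that}\qquad \mathbf M_\phi^{-1/2}H\mathbf M_\phi^{-1/2}=\phi(H).$$
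When $H$ has distinct eigenvalues, every commuting, order-preserving penalty has this form. Standard ridge regression is $\phi(t)=t$, and the penalty $H^{-p}$ is $\phi(t)=t^{1+p}$. Let
$$w_{\rm ridge}(\lambda)=\arg\min_w\sum_{i=1}^N(\langle x_i,w\rangle-y_i)^2+\lambda\|w\|_{\mathbf M_\phi}^2,\qquad \mathrm{RidgeRisk}_\phi=\inf_{\lambda>0}\mathbb E\,\mathcal E(w_{\rm ridge}(\lambda)).$$

**General set-up.** A *learner* is a possibly randomized map from $N$ labeled and $M$ independent unlabeled samples to a vector $\hat w$. It is *$\kappa$-competitive* with $\phi$ if, on every instance,
$$\mathbb P\big(\mathcal E(\hat w)\le\kappa\cdot\mathrm{RidgeRisk}_\phi\big)\ge0.9 .$$
The *optimal ratio* $\mathcal R_\phi(N,M)$ is the infimum of $\kappa$ over all learners.

## 4 Main Results

**Overview of the results.** For two eigenvalue levels $0<s<t$, put
$$R=\frac{\phi(t)}{\phi(s)},\qquad \gamma=1+\frac{M+N}{N}\Big(\frac{t-s}{s}\Big)^2 .$$
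Here $R$ measures how strongly the penalty separates the two levels, and $\gamma$ measures how well the data separate them. Define
$$\Gamma_\phi(N,M)=\sup_{0<s<t}\ \min\Big\{N,\ \frac{R}{\sqrt\gamma},\ \frac{R^{4/3}}{\gamma},\ \frac{R\sqrt N}{\gamma}\Big\}.\tag{1}$$
Letting $t\downarrow s$ shows that $1\le\Gamma_\phi\le N$. Theorems 4.1 and 4.3 together give
$$\boxed{\ \mathcal R_\phi(N,M)\asymp\Gamma_\phi(N,M)\ }$$
with constants independent of $\phi$, $N$ and $M$. All proofs are in the appendices.

### 4.1 A Lower Bound for Every Learner

**Theorem 4.1 (Lower bound on the risk ratio).** *For every penalty rule $\phi$ and every learner, there is an instance on which, with probability at least $1/2$,*
$$\mathcal E(\hat w)\ge c\,\Gamma_\phi(N,M)\cdot\mathrm{RidgeRisk}_\phi .$$
*This holds even if the learner knows $\phi$ and the eigenvalues of $H$.*

The hard instance has one eigenvalue $t$, which carries the signal, and about $Nu$ eigenvalues equal to $s$. On it,
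$$\mathrm{RidgeRisk}_\phi\lesssim\frac1N+\frac{\sqrt u}{R}+\frac{u^2}{R^2},\qquad\text{whereas}\qquad \mathcal E(\hat w)\gtrsim\min\Big\{1,\frac u\gamma\Big\}.$$
Optimizing over $u$ gives (1). The rest of this section shows that no richer spectrum is harder.

### 4.2 Design of the Preconditioning Matrix

Let $n=2\lfloor N/8\rfloor$. Reserve $n$ labeled samples for SGD and $n$ for validation. Pool the remaining inputs with the unlabeled ones, and form two disjoint batches of size
$$m=\lfloor(M+N-2n)/2\rfloor\ge\max\{n,(M+N)/5\}.$$
Let $\Sigma$ and $\Sigma'$ be their sample covariances. Let the columns of $V_k$ be the top $k$ eigenvectors of $\Sigma$. Define
$$G_k=V_k(V_k^\top\Sigma'V_k)^{-1}V_k^\top,\qquad w^{(k)}=w_{\rm sgd}\big(n,G_k;\tfrac1{6k}\big).\tag{2}$$
The first batch selects a subspace and the second whitens it. We use two batches because, in high dimension, the eigenvalues of $\Sigma$ can greatly overstate the variance along its own eigenvectors.

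**Theorem 4.2 (Excess risk of SGD with the estimated preconditioner).** *Let $1\le k\le\min\{d,n/100\}$. If $\lambda_i>\lambda_{k+1}$, set*
$$\Delta_i=\frac1m\bigg[\frac{k\lambda_i^2}{(\lambda_i-\lambda_{k+1})^2}+\sum_{j>k}\frac{\lambda_j^2}{(\lambda_i-\lambda_j)^2}\bigg],$$
*and otherwise set $\Delta_i=\infty$. Then $A_k:=\min_{w\in\operatorname{range}V_k}\mathcal E(w)$ satisfies*
$$\mathbb EA_k\lesssim\sum_i\theta_i^2\min\{1,\Delta_i\}.\tag{3}$$
*Moreover, there is an event $\mathcal W_k$, determined by the two batches and of probability at least $1-2e^{-m/200}$, such that*
$$\mathbb E\big[\mathbf 1_{\mathcal W_k}\mathcal E(w^{(k)})\big]\le\mathbb EA_k+\frac{Ck}{N}.\tag{4}$$

Two features of (3) are needed below. The tail enters through squared eigenvalues, so its trace may be arbitrarily large. Each tail eigenvalue is also weighted by its own gap, which lets us treat steep and discontinuous rules $\phi$.

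### 4.3 Effectiveness of Preconditioned SGD with Estimation

Let $\mathcal K=\{\min(2^\ell,d):\ell\ge0,\ 2^\ell\le n/100\}$, and let $\hat L$ be the mean squared error on the validation samples. The learner outputs $w^{(\hat k)}$, where
$$\hat k\in\arg\min_{k\in\mathcal K}\ \hat L(w^{(k)})+\frac{200k}{n}.$$

**Theorem 4.3 (Preconditioned SGD attains the optimal ratio).** *For every instance and every penalty rule $\phi$, with probability at least $0.9$,*
$$\mathcal E(w^{(\hat k)})\le C\,\Gamma_\phi(N,M)\cdot\mathrm{RidgeRisk}_\phi .$$

For standard ridge regression, $R/\sqrt\gamma\le\sqrt2$, so the ratio is constant even when $M=0$. A learner that is handed a matrix $\mathbf M$ can reduce to this case by replacing $x$ with $\mathbf M^{-1/2}x$. Thus $\Gamma_\phi$ is, up to constants, the cost of withholding the matrix that Su et al. supply to SGD.

### 4.4 Power Penalties

**Corollary 4.4.** *For the penalty $H^{-p}$, with constants independent of $p$,*
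$$\mathcal R_\phi(N,M)\asymp\begin{cases}1,&-1\le p\le1/2,\\[2pt] 1+\dfrac{N^{3p/(1+p)}}{M+N},&1/2<p\le1,\\[6pt] N,&p>1.\end{cases}$$

For $p=1$, a hard instance has one eigenvalue $N^{3/4}$ and $N^2$ eigenvalues equal to one. Ridge regression has risk $O(1/N)$, while every learner has risk $\Omega(\sqrt N/(M+N))$ for some orientation of the leading eigenvector.

For $p>1$ and any $M$, there are instances where ridge regression has risk $O(1/N)$ and the learner's risk is of the same order as that of predicting zero.

Formula (1) also covers irregular rules. For example, a jump of $\phi$ by a factor $R$ forces a ratio of order at least $\min\{N,R\}$ for every $M$.

## 5 Discussion

**Conclusion.** Without the exact penalty matrix, SGD can be made comparable to preconditioned ridge regression precisely when $\Gamma_\phi(N,M)$ is bounded. When it is unbounded, no other estimator improves on preconditioned SGD's worst-case ratio by more than a constant.

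**Limitation and Future Work.** The lower bound applies to any model class containing the Gaussian instances. The upper bound uses Gaussian design and a constant signal-to-noise ratio. It concerns the preconditioner (2), and we make no such claim for $(\beta\Sigma+I)^{-1}$. The ratio is a worst case over dimensions, so a prescribed bound on $d$ may lower it. Extending the upper bound to fourth-moment assumptions remains open.

## Appendix A: Excess Risk Analysis of Preconditioned Ridge

The substitution $x\mapsto\mathbf M_\phi^{-1/2}x$, $w\mapsto\mathbf M_\phi^{1/2}w$ gives standard ridge regression with eigenvalues $\phi_i:=\phi(\lambda_i)$. It preserves the excess risk and the coordinates $\theta_i$. Set $\phi_{d+1}=0$.

We use the following known lower bound (Tsigler and Bartlett, 2023; Zou et al., 2021, Theorem B.2), in the form given in Section 2.1 of Wu et al. (2025).

**Lemma A.1.** *There is an absolute constant $C_0\ge1$ such that the following holds. Put*
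$$k^*=\min\Big\{k:\lambda+\sum_{j>k}\phi_j\ge C_0N\phi_{k+1}\Big\},\quad \tau=\frac{\lambda+\sum_{j>k^*}\phi_j}{N},\quad D=k^*+\sum_{j>k^*}\frac{\phi_j^2}{\tau^2}.$$
*Then*
$$\mathbb E\,\mathcal E(w_{\rm ridge}(\lambda))\gtrsim\sum_{i\le k^*}\theta_i^2\frac{\tau^2}{\phi_i^2}+\sum_{i>k^*}\theta_i^2+\min\Big\{\frac DN,1\Big\}.$$

Define
$$a_j=\min\{1,\phi_j/\tau\},\qquad b_i=\min\{1,\tau/\phi_i\},\qquad \delta=\max\{D,1\}/N.$$
If $D<1$, then $k^*=0$ and the bias term is at least $1/2$. In particular $\mathrm{RidgeRisk}_\phi\gtrsim1/N$. Choose $\lambda$ whose risk is at most twice this infimum. The lemma and the definitions give
$$\mathrm{RidgeRisk}_\phi\gtrsim\sum_i\theta_i^2b_i^2+\min\{\delta,1\},\qquad \sum_ja_j^2\le N\delta,\qquad \sum_ja_j\le k^*+N\le N(1+\delta).\tag{5}$$

For $0<s<t$ and a unit vector $v\in\mathbb R^{d+1}$, the *spiked instance* is
$$H_v=sI+(t-s)vv^\top,\qquad w^*=v/\sqrt t.$$
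It has $\|w^*\|_{H_v}=1$. For this instance, $d$ counts the eigenvalues equal to $s$.

**Lemma A.2.** *Let $u\ge1$ and $d=\lceil Nu\rceil$. On the spiked instance,*
$$\mathrm{RidgeRisk}_\phi\lesssim\frac1N+\frac{\sqrt u}R+\frac{u^2}{R^2}.$$

*Proof.* After the substitution and a rescaling, the design matrix is $[\sqrt R\,z,\ Z]$ and the response is $y=z+\epsilon$. Here $z,\epsilon\in\mathbb R^N$ and $Z\in\mathbb R^{N\times d}$ are independent and standard Gaussian. Put
$$B_0=\lambda I+ZZ^\top,\qquad B=B_0+Rzz^\top,\qquad q=z^\top B_0^{-1}z.$$
The excess risk is $(Rz^\top B^{-1}y-1)^2+\|Z^\top B^{-1}y\|^2$. Since $B^{-1}z=B_0^{-1}z/(1+Rq)$, its expectation over $\epsilon$ is
$$\frac{1+R^2z^\top B_0^{-2}z+\|Z^\top B_0^{-1}z\|^2}{(1+Rq)^2}+\|B^{-1}Z\|_F^2\le\frac1{R^2q^2}+\frac1{\lambda q}+\|Z^\top B_0^{-1}z\|^2+\frac{\|Z\|_F^2}{\lambda^2}.$$
Each of the last two terms has mean at most $Nd/\lambda^2$.

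By Cauchy–Schwarz, $1/q\le z^\top B_0z/\|z\|^4$. The right side is distributed as $(\lambda+\chi_d^2)/\chi_N^2$, with independent chi-squares. For $\lambda\ge d$, this gives $\mathbb Eq^{-2}\lesssim\lambda^2/N^2$. The expected risk is therefore
$$\lesssim\frac{\lambda^2}{N^2R^2}+\frac1N+\frac{Nd}{\lambda^2}.$$
Take $\lambda=2N\max\{u,R^{1/2}u^{1/4}\}$. ∎

## Appendix B: Analysis of the Lower Bound

We use two standard facts.

- *Fano's inequality* (Duchi and Wainwright, 2013). Draw $v$ uniformly from a sphere, and suppose all pairwise KL divergences between data laws are at most $I_0$. Suppose each fixed output succeeds on a set of $v$ of probability at most $\beta$. Then every learner succeeds with probability at most $(I_0+\log2)/\log(1/\beta)$.
- *Spherical caps* (Ball, 1997). If $\xi$ is uniform on the unit sphere of $\mathbb R^d$ and $e$ is a unit vector, then $\mathbb P(\langle\xi,e\rangle\ge r)\le \exp(-dr^2/2)$ for $r\ge0$.

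**Lemma B.1.** *Let $d\ge10$. For every learner, there is a unit vector $v$ such that, on the spiked instance, with probability at least $1/2$,*
$$\mathcal E(\hat w)\gtrsim\min\Big\{1,\frac d{N\gamma}\Big\}.$$

*Proof.* Rescale so that $s=1$ and $t=1+\omega$. Then $N\gamma=N+(M+N)\omega^2$. Put $J=N\gamma/t$. The inequality $1+\omega\le\frac32(1+\omega^2)$ gives $J\ge2N/3\ge1$.

Let $\hat v$ be a unit vector whose span contains $\hat w$, and let $\alpha$ be its angle with $v$. Then
$$\mathcal E(\hat w)\ge\min_{r\in\mathbb R}\|r\hat v-w^*\|_{H_v}^2=\frac{\sin^2\alpha}{1+\omega\cos^2\alpha}.\tag{6}$$

Take unit vectors $v,v'$ and let $h=\|v-v'\|^2\le4$. Each input contributes
$$\frac{\omega^2}{2t}\big(1-\langle v,v'\rangle^2\big)\le\frac{\omega^2h}{2t}$$
to the KL divergence between the two data laws. Each label contributes a further
$$\frac{\|v-v'\|_{H_v}^2}{2t}=\frac{h+\omega h^2/4}{2t}\le\frac{3(1+\omega^2)h}{4t}.$$
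The total is at most $2Jh$.

**Case I: $d\ge100J$.** Draw $v$ uniformly from the unit sphere, so that we may take $I_0=8J$. Define success as $\cos^2\alpha\ge40J/d$. The cap bound gives $\beta\le2e^{-20J}$, so the probability of success is at most
$$\frac{8J+\log2}{20J-\log2}<\frac12.$$
On failure, (6) and $\omega J\le N\gamma$ give $\mathcal E(\hat w)\ge0.6/(1+40N\gamma/d)$.

**Case II: $d<100J$.** Let $r^2=d/(400J)\le1/4$. Fix a unit vector $e_0$ and draw $v=\sqrt{1-r^2}\,e_0+r\xi$, with $\xi$ uniform on the unit sphere of $e_0^\perp$. We may take $I_0=8Jr^2=d/50$.

Define success as $|\sin\alpha|\le r/2$. Success places $v$ within $r/\sqrt2$ of $\hat v$ or $-\hat v$. It therefore places $\xi$ in one of two balls of radius $1/\sqrt2$ determined by $\hat v$. Each ball meets the sphere inside a cap $\{\langle\xi,e\rangle\ge1/\sqrt2\}$, so $\beta\le2e^{-d/4}$. The probability of success is at most
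$$\frac{d/50+\log2}{d/4-\log2}\le\frac12.$$
On failure, (6) gives $\mathcal E(\hat w)\ge r^2/(4t)=d/(1600N\gamma)$.

In both cases, some fixed $v$ has failure probability at least $1/2$. ∎

**Proof of Theorem 4.1.** Choose $s<t$ for which the minimum in (1) is at least $\Gamma_\phi/2$. Set
$$u_*=\max\{R^{2/3},R/\sqrt N\},\qquad u=\min\{\gamma,u_*\}\ge1,\qquad d=\lceil Nu\rceil .$$
These choices fix the eigenvalues independently of the learner.

Because $u\le u_*$, we have $u^2/R^2\le\max\{\sqrt u/R,1/N\}$. Lemmas A.2 and B.1 now give, for some $v$ and with probability at least $1/2$,
$$\frac{\mathcal E(\hat w)}{\mathrm{RidgeRisk}_\phi}\gtrsim\frac{\min\{Nu,R\sqrt u\}}\gamma .$$
If $u=\gamma$, the right side equals $\min\{N,R/\sqrt\gamma\}$. If $u=u_*$, it is at least $\min\{R\sqrt N,R^{4/3}\}/\gamma$. Both are at least $\Gamma_\phi/2$. ∎

## Appendix C: Excess Risk Analysis of SGD with the Estimated Preconditioner

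The first lemma controls the resolvent of a weighted Gaussian Gram matrix. The spectral parameter is chosen to make the trace of the resolvent exactly one, so we never need to estimate the location of the spectrum.

**Lemma C.1.** *Let $g_j\sim\mathcal N(0,I_L)$ be finitely many independent vectors. Let $0<\varepsilon\le1$, $L\varepsilon^2>32$ and $0\le s_j\le1-\varepsilon$. Put*
$$K=\sum_js_jg_jg_j^\top,\qquad \chi=\frac1L\sum_j\frac{s_j^2}{(1-s_j)^2}.$$
*There are an event $\mathcal G$ and a number $\zeta$, both determined by the $g_j$, with $\mathbb P(\mathcal G^c)\lesssim\chi$ and the following properties. On $\mathcal G$, writing $Q=(\zeta I-K)^{-1}$,*
$$\zeta\ge\|K\|+L\varepsilon/4,\qquad \operatorname{tr}Q=1,\qquad \operatorname{tr}Q^2\le2/L.$$
*Moreover, $\mathbb E\big[\mathbf 1_{\mathcal G}\sum_js_j^2\|Qg_j\|^2\big]\lesssim\chi$.*

*Proof.* Steps 1–3 prove the lemma with the weaker conclusion $\zeta>\|K\|$, assuming only $L\varepsilon^2>8$. Step 4 supplies the gap.

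**Step 1: a capped resolvent.** Let $\rho=\varepsilon/2$, so that $L\rho>1$. For $\nu\in\mathbb R^L$, let $\zeta(\nu)$ be the unique number for which
$$r_l:=\frac1{\max\{\zeta-\nu_l,\,1/\rho\}}\qquad\text{satisfies}\qquad\sum_lr_l=1.$$
Put $q=\sum_lr_l^2\in[1/L,\rho]$ and $\pi_l=r_l^2/q$.

The function $\zeta$ is nondecreasing in each coordinate and satisfies $\zeta(\nu+x\mathbf 1)=\zeta(\nu)+x$. Hence it is Lipschitz, and $0\le\partial_l\zeta\le1$. Consequently, almost everywhere and for $h\ne l$,
$$0\le\partial_lr_l\le r_l^2,\qquad \partial_lr_h\le0,\qquad 0\le\frac{r_l-r_h}{\nu_l-\nu_h}\le r_lr_h .$$
Since $\sum_h\partial_lr_h=0$ and $r_h\le\sqrt q$, we also have $\partial_lq\ge-2\sqrt q\,r_l^2$. Thus
$$\partial_l\pi_l\le\frac{2r_l^3}q+\frac{2r_l^4}{q^{3/2}}\le4r_l,\qquad \sum_{h\ne l}\frac{\pi_l-\pi_h}{\nu_l-\nu_h}\le\sum_h\frac{(r_l+r_h)r_lr_h}{q}=\pi_l+r_l.$$
For $f\in\{r,\pi\}$, define
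$$\mathcal D_lf=2\partial_lf_l+\sum_{h\ne l}\frac{f_l-f_h}{\nu_l-\nu_h}.$$
The preceding estimates give
$$0\le\mathcal D_lr\le2r_l^2+r_l(1-r_l)\le(1+\rho)r_l,\qquad \mathcal D_l\pi\le\pi_l+9r_l.\tag{7}$$

**Step 2: integration by parts.** Let $(\nu_l,u_l)$ be the eigenpairs of $K$, and set $F_f=\sum_lf_l(\nu)u_lu_l^\top$. Both maps $f$ are Lipschitz and permutation-equivariant. So $F_f$ is a bounded Lipschitz function of $K$, and it has trace one.

In this step we may assume that $K$ has a density on the symmetric matrices. Indeed, add a small independent Gaussian symmetric matrix to $K$, and let its size tend to zero in (8) below by dominated convergence.

Moving $g_j$ in the direction $u_l$ changes $K$ at rate $\dot K=s_j(u_lg_j^\top+g_ju_l^\top)$. In the eigenbasis, the off-diagonal entries of $\dot F_f$ are those of $\dot K$ multiplied by $(f_l-f_h)/(\nu_l-\nu_h)$. The $l$-th diagonal entry is $\sum_h(\partial_hf_l)\dot K_{hh}$. Gaussian integration by parts therefore gives
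$$\mathbb E\,g_j^\top F_fg_j=\mathbb E\operatorname{div}_{g_j}(F_fg_j)=1+s_j\,\mathbb E\sum_l\langle u_l,g_j\rangle^2\,\mathcal D_lf .$$
Write $\beta_j=\mathbb E\,g_j^\top F_rg_j$ and $\alpha_j=\mathbb E\,g_j^\top F_\pi g_j$. By (7),
$$1\le\beta_j\le1+s_j(1+\rho)\beta_j,\qquad \alpha_j\le1+s_j\alpha_j+9s_j\beta_j .$$
Since $\rho\le(1-s_j)/2$, it follows that
$$1\le\beta_j\le\frac2{1-s_j},\qquad \alpha_j\le1+\frac{19s_j}{(1-s_j)^2}.\tag{8}$$

**Step 3: removing the cap.** Write $\nu_l=\zeta-1/r_l+o_l$, where $o_l\ge0$. If $o_l>0$, then $r_l=\rho\ge q$, and so $\pi_l\ge r_l$. Therefore
$$\sum_js_jg_j^\top(F_\pi-F_r)g_j=\sum_l\nu_l(\pi_l-r_l)=L-\frac1q+\sum_lo_l(\pi_l-r_l)\ge L-\frac1q\ge0 .$$
By (8), the left side has mean at most $19L\chi$. Markov's inequality shows that $\mathcal G=\{q\le2/L\}$ fails with probability at most $38\chi$.

On $\mathcal G$, every $r_l\le\sqrt{2/L}<\rho$. Hence $\zeta>\|K\|$, $F_r=Q$ and $Q^2=qF_\pi$. By (8),
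$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_js_j^2\|Qg_j\|^2\Big]\le\frac2L\sum_js_j^2\alpha_j\le40\chi.$$

**Step 4: the gap.** Let $z=1-\varepsilon/2$. Apply Steps 1–3 to $K/z$, with $\varepsilon/2$ in place of $\varepsilon$. This is allowed because $s_j/z\le1-\varepsilon/2$. It multiplies $\chi$ by at most four, because $z-s_j\ge(1-s_j)/2$.

On the resulting event, we obtain $\zeta_0>\|K\|$ such that $\Psi(x):=1/\operatorname{tr}(xI-K)^{-1}$ satisfies
$$\Psi(\zeta_0)=z,\qquad \Psi'(\zeta_0)\le2/L.$$
On $(\|K\|,\infty)$, the function $\Psi$ is increasing and unbounded. It is also concave, being a multiple of a harmonic mean of affine functions. Define $\zeta>\zeta_0$ by $\Psi(\zeta)=1$. Concavity gives
$$\zeta-\zeta_0\ge L\varepsilon/4,\qquad \operatorname{tr}Q^2=\Psi'(\zeta)\le2/L.$$
Finally, $\|Qg_j\|\le\|(\zeta_0I-K)^{-1}g_j\|$, so the bound in expectation is preserved. ∎

We also use two standard Gaussian estimates.

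- **(G1)** For $k\le m/100$, all singular values of a $k\times m$ standard Gaussian matrix lie in $[0.8\sqrt m,1.2\sqrt m]$ with probability at least $1-2e^{-m/200}$ (Davidson and Szarek, 2001).
- **(G2)** Let $z_j\sim\mathcal N(0,I_m)$ be independent, $0\le c_j\le1$ and $\sum_jc_j^2\le m$. Then $\|\sum_jc_j(z_jz_j^\top-I)\|\le Cm$ with probability at least $1-2e^{-m}$. This follows from Bernstein's inequality on a $1/4$-net of the sphere of size at most $9^m$.

**Proof of Theorem 4.2.**

**Bias.** Work in the eigenbasis of $H$. Write the first batch as the columns of $H^{1/2}Z$, where $Z\in\mathbb R^{d\times m}$ is standard Gaussian with rows $z_j^\top$. Let $K=Z^\top HZ$, and let $P$ project onto the orthogonal complement of its top $k$ eigenvectors. Then
$$H^{1/2}\operatorname{range}V_k=\operatorname{range}\big(HZ(I-P)\big).$$
Let $\Pi$ be the orthogonal projector onto this space, so that $A_k=\|(I-\Pi)\theta\|^2$.

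Changing the signs of rows of $Z$ fixes $K$ and conjugates $\Pi$ by the same signs. Hence $\mathbb E\Pi$ is diagonal, and
$$\mathbb EA_k=\sum_i\theta_i^2\,\mathbb E\|(I-\Pi)e_i\|^2 .$$
Each norm is at most one. It therefore suffices to prove $\mathbb E\|(I-\Pi)e_i\|^2\lesssim\Delta_i$ when $\Delta_i\le1/100$.

Fix such an $i$, which necessarily satisfies $i\le k$. Rescale so that $\lambda_i=1$, and put $\varepsilon=1-\lambda_{k+1}$. Then
$$\frac{k}{m\varepsilon^2}\le\Delta_i,\qquad \sum_{j>k}\lambda_j^2\le m.$$
For any test vector $\psi\in\mathbb R^m$,
$$\|(I-\Pi)e_i\|\le\|HZ\psi-e_i\|+\|HZP\|\,\|P\psi\|.\tag{9}$$
We bound the three norms on the right.

*The norm $\|HZP\|$.* Let the subscripts $B$ and $T$ denote the coordinates $j\le k$ and $j>k$. Thus $K=K_B+K_T$. Put $\mu=\sum_{j>k}\lambda_j$. Apply (G1), and apply (G2) with weights $\lambda_j$ and with weights $\lambda_j^2$. On an event $\mathcal F$ with $\mathbb P(\mathcal F^c)\lesssim1/m\le\Delta_i$,
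$$\sigma_{\min}(Z_B^\top)\ge0.8\sqrt m,\qquad \|K_T-\mu I\|\lesssim m,\qquad \|H_TZ_T\|^2\lesssim m .$$
Since $K_B\succeq0$ has rank $k$, the eigenvalues of $K$ on the range of $P$ lie between the extreme eigenvalues of $K_T$. Hence $\|(K-\mu I)P\|\lesssim m$, and
$$\|Z_B^\top H_BZ_BP\|=\|K_BP\|\le\|(K-\mu I)P\|+\|K_T-\mu I\|\lesssim m .$$
Dividing by $\sigma_{\min}(Z_B^\top)$ gives $\|H_BZ_BP\|\lesssim\sqrt m$. So $\|HZP\|^2\lesssim m$ on $\mathcal F$.

*The test vector.* Condition on $\{z_l:l\le k,\ l\ne i\}$. Let $S$ be their orthogonal complement, of dimension $L=m-k+1\ge m/2$. For $j=i$ and for $j>k$, split $z_j=g_j+g_j^\perp$ along $S$ and $S^\perp$. All these components are independent standard Gaussians in their respective spaces.

Apply Lemma C.1 in $S$ to $K'=\sum_{j>k}\lambda_jg_jg_j^\top$. Here $L\varepsilon^2\ge50$ and $\chi\le2\Delta_i$. On its event $\mathcal G$, define
$$\psi=Qg_i\in S,\qquad \xi=g_i^\top Qg_i-1,\qquad Y=\sum_{j>k}\lambda_j^2\langle g_j,\psi\rangle^2 .$$
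The vector $g_i$ is independent of $Q$ and $\mathcal G$. The lemma and the moments of Gaussian quadratic forms give
$$\mathbb E[\mathbf 1_{\mathcal G}\xi^2]\lesssim L^{-1},\qquad \mathbb E[\mathbf 1_{\mathcal G}\xi^4]\lesssim L^{-2},\qquad \mathbb E[\mathbf 1_{\mathcal G}Y]\lesssim\Delta_i .$$
The coordinates $l\le k$, $l\ne i$, of $HZ\psi$ vanish. Thus $\|HZ\psi-e_i\|^2=\xi^2+Y$, whose expectation on $\mathcal G$ is $O(\Delta_i)$.

*The norm $\|P\psi\|$.* Since $(K'-\zeta I)\psi=-g_i$,
$$(K-\zeta I)\psi=\xi g_i+(1+\xi)g_i^\perp+\sum_{j>k}\lambda_j\langle g_j,\psi\rangle g_j^\perp .$$
Averaging first over the components in $S^\perp$, and then using Cauchy–Schwarz, gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|(K-\zeta I)\psi\|^2\big]=\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(\xi^2\|g_i\|^2+(k-1)\big((1+\xi)^2+Y\big)\Big)\Big]\lesssim k .$$
The quadratic forms of $K$ and $K'$ agree on $S\cap z_i^\perp$, which has codimension $k$. By Courant–Fischer, the $(k+1)$-st eigenvalue of $K$ is at most $\|K'\|\le\zeta-L\varepsilon/4$. Therefore
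$$\mathbb E\big[\mathbf 1_{\mathcal G}\|P\psi\|^2\big]\lesssim\frac k{L^2\varepsilon^2}.$$

Use (9) on $\mathcal F\cap\mathcal G$, and the bound $1$ elsewhere. This gives
$$\mathbb E\|(I-\Pi)e_i\|^2\lesssim\Delta_i+\frac{mk}{L^2\varepsilon^2}+\mathbb P(\mathcal F^c)+\mathbb P(\mathcal G^c)\lesssim\Delta_i,$$
which proves (3).

**Variance.** Let $W=V_k(V_k^\top\Sigma'V_k)^{-1/2}$, so that $G_k=WW^\top$. Put $\tilde H=W^\top HW$. Given $V_k$, the eigenvalues of $\tilde H^{-1}$ are those of the sample covariance of $m$ standard Gaussian vectors in $\mathbb R^k$. By (G1), the event $\mathcal W_k=\{\frac12I\preceq\tilde H\preceq2I\}$ has the stated probability. Condition on two batches for which it holds.

The iterates are $w_t=Wu_t$, where $u_t$ is plain SGD on the features $\tilde x=W^\top x$. By Gaussianity, $y=\langle\tilde x,u^*\rangle+\tilde\epsilon$, where $\tilde\epsilon$ is independent of $\tilde x$ and has variance $1+A_k\le3$. Also,
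$$\mathcal E(Wu)=A_k+\|u-u^*\|_{\tilde H}^2,\qquad \|u^*\|^2\le4.$$

Let $\beta_t=u_t-u^*$, and let $h_t$ be the stochastic gradient. Given the past, $h_t$ has mean $\tilde H\beta_t$ and second moment
$$\mathbb E_t\|h_t\|^2\le3\operatorname{tr}\tilde H\,\big(\|\beta_t\|_{\tilde H}^2+1\big)\le6k\big(\|\beta_t\|_{\tilde H}^2+1\big).$$
With $\eta=1/(6k)$, this yields $\mathbb E\|\beta_{t+1}\|^2\le(1-\eta/2)\mathbb E\|\beta_t\|^2+\eta$. Hence $\mathbb E\|\beta_t\|^2\le4$ for all $t$.

As in Polyak and Juditsky (1992), summing the updates shows that the tail average $\bar\beta$ satisfies
$$\tilde H\bar\beta=\frac2n\bigg[\frac{\beta_{n/2}-\beta_n}\eta-\sum_{t=n/2}^{n-1}(h_t-\tilde H\beta_t)\bigg].$$
The summands are martingale differences with second moment $O(k)$. Thus $\mathbb E\|\bar\beta\|_{\tilde H}^2\lesssim k^2/n^2+k/n\lesssim k/N$, which proves (4). ∎

## Appendix D: Analysis of Preconditioned SGD against Preconditioned Ridge

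Write $\Gamma=\Gamma_\phi(N,M)$.

**Lemma D.1.** *For every instance and every $\phi$, there is a deterministic $k'\in\mathcal K$ with*
$$\mathbb EA_{k'}+k'/N\lesssim\Gamma\cdot\mathrm{RidgeRisk}_\phi.$$

*Proof.* Take $\tau,a_j,b_i,\delta$ as in (5). If $\Gamma\delta\ge10^{-3}$, the right side is $\gtrsim1$, and $k'=1$ works. So assume $\Gamma\delta<10^{-3}$. Then $\Gamma<N$, $\delta<1$ and $\sum_ja_j\le2N$.

Let $k$ be the number of indices with $\phi_j\ge\tau/\sqrt\Gamma$. Each has $a_j^2\ge1/\Gamma$, so
$$k\le\Gamma N\delta.\tag{10}$$
If $k=0$, then every $b_i=1$. By (5), $\mathrm{RidgeRisk}_\phi\gtrsim1$, and again $k'=1$ works. So assume $k\ge1$. We claim that
$$\min\{1,\Delta_i\}\lesssim\Gamma(b_i^2+\delta)\qquad\text{for all }i.\tag{11}$$

**Case I: $\phi_i\le2\sqrt\Gamma\,\tau$.** Then $1\le4\Gamma b_i^2$, and (11) holds.

**Case II: $\phi_i>2\sqrt\Gamma\,\tau$.** Let $j>k$. Since $\phi_j<\phi_i$, monotonicity gives $\lambda_j<\lambda_i$. The pair $(s,t)=(\lambda_j,\lambda_i)$ has
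$$R=\frac1{a_jb_i}>2\Gamma.$$
Because $\Gamma<N$, at least one of the last three terms in (1) is at most $\Gamma$ for this pair. Each of the three possibilities forces $\gamma>2$. Using $m\ge(M+N)/5$, we obtain
$$\frac{\lambda_j^2}{m(\lambda_i-\lambda_j)^2}=\frac{M+N}{mN(\gamma-1)}\le\frac{10}{N\gamma}\le\frac{10}N\Big[\Gamma^2(a_jb_i)^2+\Gamma(a_jb_i)^{4/3}+\frac{\Gamma a_jb_i}{\sqrt N}\Big].\tag{12}$$

Hölder's inequality and (5) give
$$\sum_ja_j^{4/3}\le\Big(\sum_ja_j\Big)^{2/3}\Big(\sum_ja_j^2\Big)^{1/3}\lesssim N\delta^{1/3}.$$
Summing (12) over $j>k$ therefore yields
$$\frac1m\sum_{j>k}\frac{\lambda_j^2}{(\lambda_i-\lambda_j)^2}\lesssim\Gamma^2\delta\,b_i^2+\Gamma b_i^{4/3}\delta^{1/3}+\frac{\Gamma b_i}{\sqrt N}\lesssim\Gamma(b_i^2+\delta).$$
The last step uses $\Gamma\delta\le1$, Young's inequality and $1/N\le\delta$.

For the remaining term of $\Delta_i$, the first inequality in (12) with $j=k+1$ gives
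$$\frac{k\lambda_i^2}{m(\lambda_i-\lambda_{k+1})^2}\le\frac{2k}m+\frac{2k\lambda_{k+1}^2}{m(\lambda_i-\lambda_{k+1})^2}\lesssim\frac kN\le\Gamma\delta .$$
If $k=d$, the second summand is zero and the same bound holds. This proves (11).

By (10), $2k\le N/500\le n/100$. So there is $k'\in\mathcal K$ with $k\le k'\le2k$. The subspaces are nested, so $A_{k'}\le A_k$. Combining (3), (10), (11) and $\sum_i\theta_i^2\le2$ gives
$$\mathbb EA_{k'}+\frac{k'}N\lesssim\Gamma\Big(\sum_i\theta_i^2b_i^2+\delta\Big).$$
The lemma follows from (5). ∎

**Proof of Theorem 4.3.** Condition on everything except the validation samples, and write $\mathcal E_k=\mathcal E(w^{(k)})$. The variable $\hat L(w^{(k)})-\hat L(w^*)$ has mean $\mathcal E_k$ and variance $(2\mathcal E_k^2+4\mathcal E_k)/n$. By Chebyshev's inequality,
$$\mathbb P\Big(\big|\hat L(w^{(k)})-\hat L(w^*)-\mathcal E_k\big|>\frac{\mathcal E_k}2+\frac{200k}n\Big)\le\frac8n+\frac1{100k}.$$
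We have $|\mathcal K|\le\log_2n$ and $\sum_{k\in\mathcal K}1/k\le3$. For $N$ above an absolute constant, these probabilities sum to at most $0.04$. Outside their union, the definition of $\hat k$ gives
$$\tfrac12\mathcal E_{\hat k}\le\hat L(w^{(\hat k)})-\hat L(w^*)+\frac{200\hat k}n\le\tfrac32\mathcal E_{k'}+\frac{400k'}n,$$
where $k'$ is from Lemma D.1.

The event $\mathcal W_{k'}$ fails with probability at most $0.02$. By (4) and Markov's inequality, $\mathcal E_{k'}\lesssim\mathbb EA_{k'}+k'/N$ outside a further event of probability $0.04$. Lemma D.1 completes the proof. ∎

**Proof of Corollary 4.4.** By Theorems 4.1 and 4.3, it suffices to evaluate (1). Put $x=t/s$ and $\mu=(M+N)/N\ge1$, so that $R=x^{1+p}$. For $x\ge2$ we have $\gamma\asymp\mu x^2$, and the minimum in (1) is of order
$$\min\Big\{N,\ \frac{x^p}{\sqrt\mu},\ \frac{x^{(4p-2)/3}}\mu,\ \frac{\sqrt N\,x^{p-1}}\mu\Big\}.$$

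If $p>1$, the last three terms diverge as $x\to\infty$, so $\Gamma=N$.

If $p\le1$, the range $x\le2$ contributes at most $4$. For $p\le1/2$, the third term is at most one, so $\Gamma\asymp1$.

For $1/2<p\le1$, the third term increases in $x$ and the fourth does not. They meet at $x^{1+p}=N^{3/2}$, where both equal $N^{3p/(1+p)}/(M+N)$. The first two terms are no smaller at that point. Hence $\Gamma\asymp1+N^{3p/(1+p)}/(M+N)$. ∎
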